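# Along a Smooth Regular Curve of Coefficients, the Fused Group LASSO Quantile Estimator Is Asymptotically a Kernel Smoother in All Directions but One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fused group LASSO quantile estimator in a varying-coefficient model with $n$ observations and $p\ge n^c$ ordered groups of $d$ coefficients, where $c>1/3$. Successive groups are close but not equal: they lie on a smooth curve whose speed is bounded away from zero. The covariates are isotropic and sub-Gaussian. The errors have a regular density and need no moments. For suitable tuning, and away from the ends of the curve, we prove three results.

- For $d=o(n)$, the mean squared error is $O_{\mathbb P}((d/n)^{4/5}+n^{-2/3})$. When $d\ge n^{1/6}$, this is the minimax rate for twice differentiable curves, although only first differences are penalized.
- For fixed $d$ and bounded covariates, the $d-1$ components normal to the curve are asymptotically Gaussian at rate $n^{2/5}$. The tangential component has an independent Chernoff limit at rate $n^{1/3}$.
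- For $n^{1/6}\log n\le d\le n/\log^2n$, the whole estimator is asymptotically linear, and we find its exact asymptotic squared error.

**Keywords:** fused group LASSO; quantile regression; varying coefficients; equivalent kernel; minimax rate.

## 1. Introduction

When groups of explanatory variables have a natural order, one often expects neighbouring groups to act similarly. Ciuperca (2016) used this in quantile regression by penalizing the Euclidean norms of the differences between successive groups of coefficients. That paper studies the oracle properties of an adaptive estimator and obtains the same convergence rate as without the fused term. Two questions remain. What does fusion gain when successive groups are similar but never equal? And what does the Euclidean norm gain over fusing each coefficient separately?

The group fused penalty has mainly been studied as a way to find shared change points (Bleakley and Vert, 2011; Ciuperca, Maciak and Wahl, 2019; Ciuperca and Maciak, 2020). Gradually varying signals are well understood for groups of size one, that is, for the fusion penalty of Tibshirani et al. (2005). Mammen and van de Geer (1997) obtained the squared error rate $n^{-2/3}$ and pointwise limit laws. Madrid Padilla and Chatterjee (2022) extended the rate to the quantile loss. Recent limit theory for the scalar estimator appears in arXiv:2612.47023 and arXiv:2612.50448. The faster rate $n^{-4/5}$ is usually sought with other methods, such as kernels, splines (Kim, 2007) or penalties on second differences.

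We show that grouping changes the order of the method. The fused group penalty is the length of the polygon through the coefficient vectors. Length does not depend on how a curve is parametrized, so along the curve the penalty does no more than enforce monotonicity. A small displacement across the curve, however, changes the length quadratically. In the other $d-1$ directions the penalty therefore acts like that of a smoothing spline.

We prove this for varying-coefficient designs and smooth curves with nonvanishing speed. The one slow direction costs $n^{-2/3}$ in squared error whatever the value of $d$, so it becomes negligible for large groups. To our knowledge, these rates and limit laws for $d\ge2$ have no earlier counterpart, even for least squares.

Several of the ideas have antecedents. Kirov and Slepčev (2017) identified a smoothing scale and a curvature bias for length-penalized principal curves. Equivalent kernels for quadratic penalties go back to Silverman (1984). Our proofs borrow the tilt-excess inequality and Caccioppoli's cut-off argument from the calculus of variations, and the switching argument of Groeneboom (1985).

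Section 2 gives the model and assumptions. Section 3 gives convergence rates. Sections 4 and 5 treat fixed and divergent $d$, respectively. The proofs are in Section 6.

## 2. Model, notations and assumptions

The $n=pm$ observations form $p$ ordered classes of size $m\ge1$. With $j(i)=\lceil i/m\rceil$,

$$Y_i=\langle x_i,\beta^0_{j(i)}\rangle+\varepsilon_i,\qquad x_i,\ \beta^0_j\in\mathbb R^d. \tag{2.1}$$

This is the grouped model of Ciuperca (2016) with $\mathbf X_{ij}=x_i1_{j(i)=j}$. We allow $pd>n$.

Write $|\cdot|$ for the Euclidean norm, $\Delta\beta_j=\beta_{j+1}-\beta_j$, and $\rho_\tau(u)=u(\tau-1_{u<0})$ with $\tau\in(0,1)$ fixed. The estimator $\hat\beta$ is any measurable minimizer of

$$\sum_{i=1}^n\rho_\tau\big(Y_i-\langle x_i,\beta_{j(i)}\rangle\big)+\mu_n\sum_{j=1}^{p-1}|\Delta\beta_j|. \tag{2.2}$$

Fix $M\ge2$ and put $t_j=(j-\frac12)/p$. We use the following assumptions.

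**(A1)** The pairs $(x_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $x_i$. The error distribution function $F$ is fixed and $F(0)=\tau$. It has a bounded density $f$, Lipschitz near $0$, with $f_0=f(0)>0$.

**(A2)** $\mathbb E\,x_ix_i^t=I_d$, and $\mathbb E\exp(\langle x_i,u\rangle^2/M^2)\le2$ for every unit vector $u$.

**(A3)** $\beta_j^0=g(t_j)$, where $g:[0,1]\to\mathbb R^d$ is $C^2$, with $1/M\le|g'|\le M$ and $|g''|\le M$.

**(A4)** $p\ge n^c$ for some fixed $c>1/3$.

**(A5)** $g''$ is $M$-Lipschitz.

The quantities $p$, $d$ and $g$ may depend on $n$. We write the tuning parameter as

$$\mu_n=nf_0b^2,$$

because $b$ will turn out to be a bandwidth. Put

$$v=|g'|,\qquad T=g'/v,\qquad P_t=I_d-T(t)T(t)^t,\qquad \sigma^2=\tau(1-\tau)/f_0^2 .$$

Thus $P_t$ projects onto the directions normal to the curve, and $T'=P_tg''/v$.

Let $\hat\beta(t)=\hat\beta_j$ on $[(j-1)/p,j/p)$. Let $W$ interpolate linearly the values

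$$W(j/p)=\frac1{nf_0}\sum_{i\le jm}x_i(\tau-1_{\varepsilon_i<0}).$$

Its average against a Laplace kernel is

$$k(t)=\int_0^1K_t(s)\,dW(s),\qquad K_t(s)=\frac{\sqrt{v(t)}}{2b}\exp\Big(-\frac{\sqrt{v(t)}\,|s-t|}{b}\Big). \tag{2.3}$$

Throughout, $I$ is a fixed compact interval of positive length in $(0,1)$, and

$$\mathcal R_J=p^{-1}\sum_{j:\,t_j\in J}|\hat\beta_j-\beta_j^0|^2 .$$

We write $L=\log n$. Positive constants $C,c_1$ do not depend on $n$ and may change from line to line. Both $X\preceq Y$ and $X=\tilde O(Y)$ mean $|X|\le CL^CY$.

## 3. Convergence rate

We start with an inequality for an arbitrary coefficient sequence of bounded length. In it, $z$ is an approximate field of unit tangents, and the weights $\chi$ can discount the ends.

**Theorem 3.1.** *Assume (A1), (A2), $1/p\le b\le1$ and $\sum_j|\Delta\beta^0_j|\le M$. Take deterministic weights $\chi_j=a_j^2$ with $b\le a_j\le1$ and $|\Delta a_j|\le1/p$. Take deterministic vectors $z_0,\dots,z_p$ with $z_0=z_p=0$, $|z_j|\le1$ and $|\dot z_j|\le M/b$, where $\dot z_j=p(z_j-z_{j-1})$. Put*

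$$D(\beta)=\sum_{j<p}\chi_j\big(|\Delta\beta_j|-\langle z_j,\Delta\beta_j\rangle\big),$$

$$\delta=b^4\Big(1+\frac1p\sum_j\chi_j|\dot z_j|^2\Big)+b^2D(\beta^0)+\frac{d+L}{nb}+n^{-2/3}.$$

*Then, for $1\le A\le b^2/\delta$,*

$$\mathbb P\Big[\frac1p\sum_j\chi_j^2|\hat\beta_j-\beta^0_j|^2>CA\delta\Big]\le \frac C{\sqrt A},$$

*where $C$ depends only on $F$, $\tau$ and $M$.*

The term $n^{-2/3}$ carries no factor of $d$. The dimension enters only through $d/(nb)$, the variance of a kernel estimator.

**Corollary 3.1.** *Assume (A1), (A2), (A4), $d=o(n)$ and $\beta_j^0=g(t_j)$. Each of the following bounds is uniform in $g$.*

*(i) Under (A3), if $b\asymp(d/n)^{1/5}$, then $\mathcal R_I=O_{\mathbb P}((d/n)^{4/5}+n^{-2/3})$.*

*(ii) Suppose $[0,1]$ splits into intervals of length at least $1/M$, on each of which $g$ is constant or satisfies (A3). Suppose the jumps of $g$ have norm at most $M$. If $b\asymp(d/n)^{1/4}$, then $\mathcal R_{[0,1]}=O_{\mathbb P}((d/n)^{3/4}+n^{-2/3})$.*

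*(iii) Suppose only that $g$ is $C^2$ with $|g'|,|g''|\le M$. If $b\asymp(d/n)^{3/11}$, then $\mathcal R_{[0,1]}=O_{\mathbb P}((d/n)^{8/11}+n^{-2/3})$.*

Whenever $d\to\infty$, all three rates are faster than the first-order rate $(d/n)^{2/3}$. The next result shows that (i) is minimax for $d\ge n^{1/6}$.

**Proposition 3.1.** *Assume (A1) with Gaussian errors, (A2), (A4) and $d\le n$. For large $n$ and any estimator in place of $\hat\beta$, some $g$ satisfying (A3) has $\mathbb P[\mathcal R_I\ge c_1(d/n)^{4/5}]\ge1/8$.*

## 4. Case $d$ fixed

In this section $d$ and $g$ are fixed, (A1)–(A5) hold, $|x_i|\le C$, and

$$n^{-\alpha}\le b\le n^{-1/5}L\quad\text{for some fixed }\alpha<2/9. \tag{4.1}$$

The first result is a uniform Bahadur representation in the normal directions.

**Theorem 4.1.** *Under the assumptions of this section, with probability tending to one, $\sup_I|\hat\beta-g|\preceq n^{-1/3}$ and*

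$$\sup_{t\in I}\big|P_t\big(\hat\beta(t)-g(t)\big)-b^2T'(t)-P_tk(t)\big|\preceq n^{-4/9}.$$

*In particular, for $b=(L/n)^{1/5}$,*

$$\sup_{t\in I}\operatorname{dist}\big(\hat\beta(t),g([0,1])\big)=O_{\mathbb P}\big((L/n)^{2/5}\big).$$

Let $\mathbb C=\arg\min_u\{u^2+\mathbb B(u)\}$ have Chernoff's distribution, where $\mathbb B$ is a two-sided Brownian motion.

**Theorem 4.2.** *Under the same assumptions, for each $t\in(0,1)$,*

$$\sqrt{nb}\,\Big(P_t\big(\hat\beta(t)-g(t)\big)-b^2T'(t)\Big)\xrightarrow{\ \mathcal L\ }\mathcal N\Big(0,\frac{\sigma^2\sqrt{v(t)}}4P_t\Big),$$

$$n^{1/3}\big\langle T(t),\hat\beta(t)-g(t)\big\rangle\xrightarrow{\ \mathcal L\ }\big(4\sigma^2v(t)\big)^{1/3}\,\mathbb C .$$

*The convergence is joint and the two limits are independent.*

For $b\asymp n^{-1/5}$ the first rate is $n^{2/5}$. The range (4.1) also permits $nb^5\to0$, which removes the bias. The second limit shows that the term $n^{-2/3}$ in Corollary 3.1(i) cannot be dropped.

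With the same tuning, fusing the coordinates separately gives no fast direction.

**Proposition 4.1.** *Under the same assumptions, suppose no coordinate $g_a'$ of $g'$ vanishes on $[0,1]$. Replace $|\Delta\beta_j|$ in (2.2) by the $\ell_1$ norm. Then, for $t\in(0,1)$, the coordinates of $n^{1/3}(\hat\beta(t)-g(t))$ converge jointly to independent variables distributed as $(4\sigma^2|g_a'(t)|)^{1/3}\mathbb C$.*

## 5. Case $d\to\infty$

For large groups, the kernel representation holds for the whole vector.

**Theorem 5.1.** *Assume (A1)–(A5), $n^{1/6}L\le d\le n/L^2$ and $b\asymp(d/n)^{1/5}$. Then*

$$\int_I\big|\hat\beta-g-b^2T'-k\big|^2=o_{\mathbb P}\big((d/n)^{4/5}\big),$$

*and*

$$\int_I|\hat\beta-g|^2=(1+o_{\mathbb P}(1))\Big(b^4\int_I|T'|^2+\frac{\sigma^2d}{4nb}\int_I\sqrt v\Big).$$

**Remark 5.1.** Our results concern the design (2.1) and the fused penalty with unit weights. They do not cover the adaptive weights or the additional group LASSO term of Ciuperca (2016). For divergent $d=o(n^{1/6})$ we do not prove that Corollary 3.1(i) is sharp, and we make no sharpness claim for (ii) or (iii).

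## 6. Proofs

Write $\hat h=\hat\beta-\beta^0$. For a sequence $u$, put $\|u\|^2=p^{-1}\sum_j|u_j|^2$ and $\mathrm{TV}(u)=\sum_j|\Delta u_j|$. For weights $\chi$, put

$$\mathcal L_\chi(h)=\frac1{nf_0}\sum_i\chi_{j(i)}\big[\rho_\tau(\varepsilon_i-\langle x_i,h_{j(i)}\rangle)-\rho_\tau(\varepsilon_i)\big].$$

### 6.1. Proofs for Section 3

**Proof of Theorem 3.1.** We may suppose that $A$ is large. Put $r=A\delta\le b^2$. Since $\delta\ge b^4$, we have $b\le A^{-1/2}$.

Let $H(u)=\sqrt{1+|u|^2}-1$. Then $|u|^2=H^2+2H$ and $H\le|u|\le\sqrt{2H}+H$. Define

$$V(\beta)=\sum_j\chi_j|\Delta\beta_j|,\qquad \Psi(h)=\frac1p\sum_j\chi_jH(h_j)+b^2D(\beta^0+h),\qquad \mathcal S=\{\Psi\le r\}.$$

*Step 1: a local basic inequality.* Compare $\hat\beta$ with the sequence $\hat\beta_j-\chi_j\hat h_j$, whose differences are

$$(1-\chi_j)\Delta\hat\beta_j+\chi_j\Delta\beta_j^0-(\Delta\chi_j)\hat h_{j+1}.$$

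Minimality of $\hat\beta$ and convexity give, for $h=\hat h$,

$$\mathcal L_\chi(h)+b^2\{V(\beta^0+h)-V(\beta^0)\}\le b^2\sum_j|\Delta\chi_j||h_{j+1}|. \tag{6.1}$$

The left side is convex and vanishes at $0$, and the right side is positively homogeneous. So (6.1) holds on the whole segment $[0,\hat h]$. Since $\Psi(0)\le\delta$, if $\hat h\notin\mathcal S$ then (6.1) holds for some $h$ with $\Psi(h)=r$.

*Step 2: the geometry of $\mathcal S$.* Let $h\in\mathcal S$ and $\beta=\beta^0+h$. The bound $|u|\le\sqrt{2H}+H$ and Cauchy–Schwarz give

$$\Gamma:=\frac1p\sum_j(a_j+\chi_j|\dot z_j|)|h_j|\le C\Big(\frac{\sqrt{r\delta}}{b^2}+\frac rb\Big)\le\frac{Cr}{b^2\sqrt A}. \tag{6.2}$$

We have $|\Delta\chi_j|\le3a_{j+1}/p$. Summing $\sum_j\chi_j\langle z_j,\Delta h_j\rangle$ by parts therefore gives

$$|V(\beta)-V(\beta^0)-D(\beta)+D(\beta^0)|\le3\Gamma. \tag{6.3}$$

Hence $V(\beta)\le C$.

Put $U_j=\chi_jh_j$. Then $\mathrm{TV}(U)\le V(\beta)+V(\beta^0)+3\Gamma\le C$ and $p^{-1}\sum_j|U_j|\le\Gamma$. It follows that $\max_j|U_j|\le C$. Consequently $|U_j|^2\le C\chi_jH(h_j)$, and $\|U\|^2\le Cr$.

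Decompose $U_j=y_jz_j+u_j$, where $y_j=\langle z_j,U_j\rangle$. For $|z|\le1$ and any vector $w$,

$$|w-z\langle z,w\rangle|^2\le|w|^2-\langle z,w\rangle^2\le2|w|\big(|w|-\langle z,w\rangle\big).$$

Apply this to $w=\Delta\beta_j$ and $w=\Delta\beta_j^0$. The terms of $\Delta u_j$ that come from differencing $\chi$ or $z$ sum to at most $C\Gamma$. By Cauchy–Schwarz,

$$\mathrm{TV}(u)\le\sqrt{2V(\beta)D(\beta)}+\sqrt{2V(\beta^0)D(\beta^0)}+C\Gamma .$$

Also $\mathrm{TV}(y)\le\mathrm{TV}(U)+\Gamma$. Thus

$$\max_j|y_j|+\mathrm{TV}(y)\le C,\qquad \|y\|+\|u\|\le C\sqrt r,\qquad \mathrm{TV}(u)\le C\sqrt r/b. \tag{6.4}$$

So only a scalar sequence has variation of order one.

*Step 3: the noise.* Let $\zeta_j=n^{-1}\sum_{i:j(i)=j}\varsigma_ix_i$, with independent random signs $\varsigma_i$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_{\mathcal S}|\mathcal L_\chi-\mathbb E\mathcal L_\chi|\le C\,\mathbb E\sup_y\Big|\sum_jy_j\langle\zeta_j,z_j\rangle\Big|+C\,\mathbb E\sup_u\Big|\sum_j\langle\zeta_j,u_j\rangle\Big|,$$

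where $y$ and $u$ range over (6.4).

The first process has sub-Gaussian increments for the metric $Cn^{-1/2}\|\cdot\|$. Each $y$ is a difference of two bounded monotone sequences, so the $\epsilon$-entropy in $\|\cdot\|$ is at most $C/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Dudley's integral bounds the first term by $Cr^{1/4}n^{-1/2}$.

For the second term, split the indices into blocks of between $pb$ and $4pb$ consecutive elements. Let $\xi$ be the largest norm of a partial sum of the $\zeta_j$ within a block. Subtract the mean of $u$ on each block and sum by parts. This gives

$$\Big|\sum_j\langle\zeta_j,u_j\rangle\Big|\le\xi\big(\|u\|/b+2\mathrm{TV}(u)\big)\le C\xi\sqrt r/b.$$

Each partial sum is sub-Gaussian with variance proxy $Cb/n$. A $\frac12$-net of the sphere gives $\mathbb E\xi\le C\sqrt{b(d+L)/n}$. Therefore

$$\mathbb E\sup_{\mathcal S}|\mathcal L_\chi-\mathbb E\mathcal L_\chi|\le C\frac{r^{1/4}}{\sqrt n}+C\sqrt{\frac{r(d+L)}{nb}}\le\frac{Cr}{\sqrt A}. \tag{6.5}$$

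*Step 4: conclusion.* By (A1),

$$\mathbb E[\rho_\tau(\varepsilon-s)-\rho_\tau(\varepsilon)]=\int_0^s(F-\tau)\ge c_1H(s).$$

By (A2) and the Paley–Zygmund inequality, $\mathbb P[|\langle x,u\rangle|\ge|u|/2]\ge c_1$. Hence $\mathbb E\mathcal L_\chi(h)\ge c_1p^{-1}\sum_j\chi_jH(h_j)$.

If $\Psi(h)=r$ and (6.1) holds, then (6.2) and (6.3) yield

$$c_1r\le Cr/\sqrt A+\sup_{\mathcal S}|\mathcal L_\chi-\mathbb E\mathcal L_\chi|.$$

By (6.5) and Markov's inequality, this has probability at most $C/\sqrt A$. Otherwise $\hat h\in\mathcal S$, and Step 2 gives $\|\chi\hat h\|^2\le Cr$. ∎

**Proof of Corollary 3.1.** We enlarge $M$ in Theorem 3.1 as needed. Put $\vartheta(t)=\min\{1,t/b,(1-t)/b\}$.

(i) Take $a_j=b+t_j(1-t_j)$ and $z_j=(\vartheta T)(j/p)$. Within $2b$ of the ends, $\chi_j\le Cb^2$ and $|\dot z_j|\le C/b$. Elsewhere $|\dot z_j|\le C$, and the direction of $\Delta\beta_j^0$ is within $C/p$ of $z_j$. Thus $D(\beta^0)\le C(p^{-2}+b^3)$, and

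$$\delta\asymp b^4+\frac{d+L}{nb}+n^{-2/3}. \tag{6.6}$$

(ii) Take $a_j=1$. On each piece let $z$ be $T$, or $0$ if $g$ is constant there. Taper it over a length $b$ so that it vanishes within $2b$ of the ends of the piece. Whenever $t_j$ and $t_{j+1}$ lie in different pieces, add a tent of half-width $b$ centred at $j/p$, multiplied by the direction of $\Delta\beta_j^0$ (or by $0$ if this difference vanishes). Then $p^{-1}\sum|\dot z_j|^2\le C/b$ and $D(\beta^0)\le Cb$. So $b^3$ replaces $b^4$ in the upper bound (6.6).

(iii) Take $a_j=1$ and $z=\vartheta g'/\max(|g'|,b^{2/3})$. Then $p^{-1}\sum|\dot z_j|^2\le Cb^{-4/3}$ and $D(\beta^0)\le Cb^{2/3}$. So $b^{8/3}$ replaces $b^4$.

In each case the stated $b$ satisfies $pb\to\infty$, $\delta=o(b^2)$ and $L/(nb)=o(n^{-2/3})$. ∎

We record a consequence for later use. Let $I_0\subset(0,1)$ be a compact interval containing $I$ in its interior. Choose $\chi$ and $z$ as in (i). On the event $\hat h\in\mathcal S$, with all indices restricted to the classes meeting $I_0$,

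$$\max_j|\hat h_j|+\sum_j|\Delta\hat\beta_j|\le C,\qquad \frac1p\sum_j|\hat h_j|^2+b^2\sum_j\big(|\Delta\hat\beta_j|-\langle T(j/p),\Delta\hat\beta_j\rangle\big)\le CA\delta. \tag{6.7}$$

**Proof of Proposition 3.1.** Divide $I$ into $q=\lceil(n/d)^{1/5}\rceil$ intervals $[s_a,s_a+w]$. Let $\phi$ be a $C^2$ function supported on $[0,1]$, positive inside, with $|\phi'|,|\phi''|\le1$. Fix a unit vector $u$. For $\theta_1,\dots,\theta_q\in\{\pm1\}^d$, put

$$g_\theta(t)=tu+c_0w^2d^{-1/2}\sum_a\theta_a\,\phi\big((t-s_a)/w\big).$$

These curves satisfy (A3) when $c_0\le1/2$.

Since $pw\to\infty$, the squared loss between two of them is of order $c_0^2w^5/d$ times their Hamming distance. Neighbours have Kullback–Leibler divergence at most $Cc_0^2nw^5/d$, which is at most $1/2$ for small $c_0$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\theta$ has expected Hamming error at least $dq/4$ for some $\theta$. That error is then at least $dq/8$ with probability at least $1/8$. Apply this to the $g_\theta$ nearest to the given estimator. ∎

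### 6.2. Proofs for Section 4

We first introduce notation valid for every $d$. For a function $G$ and an interval $J=[s,t]$, write $G(J)=G(t)-G(s)$. Put $h(t)=\hat\beta(t)-g(t)$, and let $S(t)$ be the variation of $\hat\beta$ on $[0,t]$.

The optimality conditions for (2.2) provide numbers $\psi_i$ with

$$1_{\varepsilon_i<\langle x_i,\hat h_{j(i)}\rangle}\le\psi_i\le1_{\varepsilon_i\le\langle x_i,\hat h_{j(i)}\rangle}$$

such that the linear interpolation of $Z(j/p)=(nf_0)^{-1}\sum_{i\le jm}x_i(\psi_i-\tau)$ satisfies

$$|Z|\le b^2,\qquad d\hat\beta=b^{-2}Z\,dS. \tag{6.8}$$

In particular, at a jump of $\hat\beta$, the vector $Z/b^2$ is the unit direction of that jump. Define the remainder $R$ by

$$Z(J)=\int_Jh-W(J)+R(J). \tag{6.9}$$

Sub-Gaussian tails and a union bound show that, with probability tending to one, for all $J$ and $t$,

$$|W(J)|\le C\sqrt{\frac{(d+L)(|J|+1/p)}n},\qquad|\langle T(t),W(J)\rangle|\le C\sqrt{\frac{L(|J|+1/p)}n}. \tag{6.10}$$

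The first bound uses a net of the sphere, and the second a grid of mesh $1/n$ in $t$.

For unimodal $G\ge0$, we have the layer formula $\int G\,dW=\int_0^\infty W(\{G>u\})\,du$. With (6.10), it gives

$$\sup_t|k(t)|\le C\sqrt{(d+L)/(nb)}. \tag{6.11}$$

Now adopt the assumptions of Section 4 and put $\ell=n^{-1/3}$. The ratios $\ell^{2/3}/b$, $b^2/\ell$ and $1/(p\ell)$ are all $O(n^{-c_1})$. By (6.7) with $A=L$, with probability tending to one,

$$\sup_{I_0}|h|+S(I_0)\le C,\qquad\int_{I_0}|h|^2\preceq\ell^2. \tag{6.12}$$

**Lemma 6.1.** *With probability tending to one, the following holds for all intervals $J\subset I_0$, all $w,\eta\in[1/p,C]$ and all $\varrho\in[1/n,1]$. If $|J|\le w$, $\sup_J|h|\le\eta$ and $\nu=1+(w+S(J))/\varrho$, then*

$$|R(J)|\preceq\int_J|h|^2+p^{-2}+w\varrho+\sqrt{\nu w\eta/n}+\nu/n .$$

*Proof.* The function $\Lambda(u)=f_0^{-1}\mathbb E\,x\{F(\langle x,u\rangle)-\tau\}$ is Lipschitz, and $|\Lambda(u)-u|\le C|u|^2$.

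Let $B$ be a run of consecutive classes containing $nw_B$ observations. Bernstein's inequality and a union bound give

$$\Big|\frac1{nf_0}\sum_{i\in B}x_i\big(1_{\varepsilon_i<\langle x_i,u\rangle}-1_{\varepsilon_i<0}\big)-w_B\Lambda(u)\Big|\preceq\sqrt{\frac{w_B|u|}n}+\frac1n,$$

$$\frac1n\#\{i\in B:|\varepsilon_i-\langle x_i,u\rangle|\le s\}\preceq w_Bs+\frac1n .$$

With probability tending to one, these hold simultaneously for all $B$, all $u\in n^{-1}\mathbb Z^d$ with $|u|\le n$, and all $s\in n^{-1}\mathbb Z\cap(0,n]$.

Split the classes meeting $J$ greedily into at most $C\nu$ runs, on each of which $\hat h_j$ stays within $\varrho$ of its first value. Make the two end classes separate runs, since they enter with fractional weights. On each run, round the first value to a grid point $u$. Then $|u|\le C\eta$ and

$$\big|\psi_i-1_{\varepsilon_i<\langle x_i,u\rangle}\big|\le1_{|\varepsilon_i-\langle x_i,u\rangle|\le C\varrho}.$$

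Sum the two bounds over the runs and use Cauchy–Schwarz. Viewing $\hat h$ as a step function, we get

$$\Big|Z(J)+W(J)-\int_J\Lambda(\hat h)\Big|\preceq w\varrho+\sqrt{\nu w\eta/n}+\nu/n .$$

Finally, $\int_J|\Lambda(\hat h)-\hat h|\le C\int_J|h|^2+Cp^{-2}$, and the midpoint rule gives $|\int_J(\hat h-h)|\le Cp^{-2}$. ∎

**Proof of Theorem 4.1.** We work on the events of (6.10), (6.12) and Lemma 6.1. The rest of the argument is deterministic.

*Step 1: the jumps point along the curve.* We use the following observation twice.

(∗) *Let $J\subset I_0$ have length $3b$, and let $b\le\theta\le n^{-c_1}$. Suppose $\int_J|h|^2\preceq\theta^2b^3$ and the oscillation of $Z$ on $J$ is $\tilde O(\theta b^2)$. Then $\hat\beta$ jumps in $J$, and $|Z/b^2-T|\preceq\theta$ on $J$.*

To see this, choose $t'$ and $t''$ in the first and last thirds of $J$ at which $|h|\preceq\theta b$. For $t\in J$, we obtain two expressions for the same increment, the second from (6.8):

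$$\hat\beta(t'')-\hat\beta(t')=(t''-t')g'(t)+\tilde O(\theta b)=S([t',t''])\{Z(t)/b^2+\tilde O(\theta)\}.$$

The first expression is nonzero. So there is a jump, and $|Z(t)|/b^2=1+\tilde O(\theta)$. Comparing directions proves (∗).

Apply Lemma 6.1 with $w=3b$, $\eta=C$ and $\varrho=\ell b^{-1/3}$. It gives $|R(J)|\preceq\ell b^{2/3}$ for $|J|\le3b$. By (6.9), (6.10) and (6.12), $|Z(J)|\preceq\ell b^{1/2}$. Thus (∗) applies with $\theta=\ell b^{-3/2}$.

On any interval $J=[t',t'']\subset I_0$ of length at most $3bL^2$, all jump directions therefore agree up to $o(1)$. Hence

$$S(J)\le2|\hat\beta(J)|\le C\big(|J|+|h(t')|+|h(t'')|\big). \tag{6.13}$$

By (6.12), every subinterval of $I_0$ of length $\ell^{2/3}$ contains a point where $|h|\preceq\ell^{2/3}$. Using (6.13), we get $|h|\preceq\ell^{2/3}$ on $I_0$, except within $\ell^{2/3}$ of its ends.

Suppose now that $|h|\le\eta$ on an interval $I_1\subset I_0$, where $\ell\le\eta\preceq\ell^{2/3}$. Let $J\subset I_1$ and $|J|\le w$, with $\ell\le w\le3bL^2$. Take $\varrho=\eta\ell^{1/3}$ in Lemma 6.1. By (6.13), $\nu\le Cw\ell^{-4/3}$, so

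$$|R(J)|\preceq w\eta\ell^{1/3}+p^{-2},\qquad|Z(J)|\preceq w\eta. \tag{6.14}$$

Fix $t_0$ such that $\mathcal W=[t_0-bL^2,t_0+bL^2]\subset I_1$. Write $T_0=T(t_0)$, $P=P_{t_0}$ and $v_0=v(t_0)$. A second use of (∗), with $\theta=\eta/b$, together with (6.13), gives

$$\sup_{\mathcal W}|Z/b^2-T_0|\preceq\eta/b,\qquad S(\mathcal W)\preceq b. \tag{6.15}$$

*Step 2: the tangential error.* Let $s\le t_0<s'$ be the jumps adjacent to $t_0$. Both are within $3b$ of it. Put $N=Z(s)/b^2$.

By (6.8), $\langle N,Z([s,s+\ell])\rangle\le0$. Hence (6.9), (6.10) and (6.14) bound $\int_s^{s+\ell}\langle N,h\rangle$ from above by $\tilde O(\ell^2+\eta\ell^{4/3})$.

The function $\langle N,\hat\beta\rangle$ is nondecreasing on $\mathcal W$, and $g$ is Lipschitz. So $\langle N,h(s)\rangle\le\tilde O(\ell+\eta\ell^{1/3})$. The same upper bound holds at $t_0$, because $\langle N,h\rangle$ decreases on $[s,s')$.

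The corresponding argument on $[s'-\ell,s']$, with direction $Z(s')/b^2$, gives a lower bound. Replacing both directions by $T_0$ through (6.15), we obtain

$$|\langle T_0,h(t_0)\rangle|\preceq\ell+\eta\ell^{1/3}+\eta^2/b. \tag{6.16}$$

*Step 3: a linear relation in the normal directions.* Put $q=PZ/b^2$. Then $P\,d\hat\beta=q\,dS$, and $|q|\preceq\eta/b$ on $\mathcal W$. By (6.8),

$$dS-v_0\,dt=d\langle T_0,h\rangle+(\langle T_0,g'\rangle-v_0)\,dt+\tfrac12|Z/b^2-T_0|^2\,dS .$$

On $\mathcal W$, the last two measures have total variation $\tilde O(b^2+\eta^2/b)$. Their integrals against $q$ are $\tilde O(\eta^2/b)$, since $b^2\le\eta\le b$.

To integrate $q$ against $d\langle T_0,h\rangle$, let $\bar q$ interpolate $q$ linearly on a grid of mesh comparable to $\ell$. By (6.14),

$$|q-\bar q|\preceq\ell\eta/b^2,\qquad|\bar q'|\preceq\eta/b^2.$$

The variation of $h$ on $\mathcal W$ is $\tilde O(b)$, so replacing $q$ by $\bar q$ costs $\tilde O(\ell\eta/b)$. Integration by parts bounds the integral of $\bar q$ by $\tilde O(\eta^2/b)$. Hence, for every $J\subset\mathcal W$,

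$$P\hat\beta(J)=v_0\int_Jq+\tilde O(\eta^2/b). \tag{6.17}$$

*Step 4: solving the linear equation.* Define

$$y(t)=Ph(t_0)+\int_{t_0}^t(v_0q-Pg').$$

By (6.17), $y-Ph=\tilde O(\eta^2/b)$ on $\mathcal W$. By (6.9),

$$y-\frac{b^2}{v_0}y''=(y-Ph)+P(W'-R')+\frac{b^2}{v_0}Pg''.$$

The kernel $K_{t_0}$ is the Green function of the operator on the left. Integrate the equation against it over $\mathcal W$. The boundary terms and the tails of the kernel are smaller than every power of $1/n$.

By the layer formula and (6.14), the term in $R'$ is $\tilde O(\eta\ell^{1/3}+p^{-2}/b)$. By (A5), the last term gives $b^2T'(t_0)+O(b^3)$. Therefore

$$Ph(t_0)=b^2T'(t_0)+Pk(t_0)+\tilde O(\eta\ell^{1/3}+\eta^2/b). \tag{6.18}$$

*Step 5: iteration.* By (6.11), (6.16) and (6.18),

$$|h(t_0)|\le\tilde O(\ell)+n^{-c_1}\eta.$$

This improves $\eta$ at the cost of shortening $I_1$ by $bL^2$ at each end. After a bounded number of repetitions, $\eta\preceq\ell$ on a fixed neighbourhood of $I$. The remainder in (6.18) is then $\tilde O(\ell^{4/3}+\ell^2/b)=\tilde O(n^{-4/9})$.

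For the last claim, take $t'=t+\langle T(t),h(t)\rangle/v(t)$. Then $|\hat\beta(t)-g(t')|\le|P_th(t)|+C|h(t)|^2$, and (6.11) completes the proof. ∎

**Proof of Theorem 4.2.** Choose $I$ with $t$ in its interior. We can write

$$k(t)=\sum_i\kappa_i\,x_i(\tau-1_{\varepsilon_i<0})/f_0,\qquad\max_i\kappa_i\le\frac C{nb},\qquad\sum_i\kappa_i^2\sim\frac{\sqrt{v(t)}}{4nb}, \tag{6.19}$$

with deterministic $\kappa_i\ge0$. The Gaussian limit follows from Theorem 4.1 and Lindeberg's theorem.

For the second limit, keep the preceding notation with $t_0=t$ and $\eta\preceq\ell$. Put $\lambda=b^2+(nb)^{-1/2}$, so that $\lambda/\ell=O(n^{-c_1})$.

Theorem 4.1 gives $|Ph|\preceq\lambda$ on $\mathcal W$. By (6.9), (6.10) and (6.14), the oscillation of $q$ on $\mathcal W$ is $\tilde O(\lambda/b)$. By (6.17), so is its mean. At each jump in $\mathcal W$ we therefore have

$$0\le b^2-\langle T_0,Z\rangle\le b^2|q|^2=o(\ell^2). \tag{6.20}$$

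Fix $a\in\mathbb R$. For $|u|\le L^{C_0}$, define

$$G(u)=\ell^{-2}\int_t^{t+\ell u}\langle T_0,\hat\beta(s)-g(t)\rangle\,ds-au,$$

$$X(u)=\tfrac12v_0u^2-au+\ell^{-2}\langle T_0,W(t+\ell u)-W(t)\rangle .$$

The function $G$ is convex and piecewise linear, with slope $v_0u+\tilde O(1)$. For $C_0$ large, its largest minimizer $u_n$ is an interior kink, and

$$\ell^{-1}\langle T_0,h(t)\rangle>a\iff u_n\le0.$$

By (6.9) and (6.14), uniformly in $u$,

$$X(u)=G(u)+\ell^{-2}\{b^2-\langle T_0,Z(t+\ell u)\rangle\}+\text{const}+o(1).$$

The second term is nonnegative. By (6.20), it is $o(1)$ at $u_n$. Thus $X(u_n)\le\min X+o_{\mathbb P}(1)$.

Kolmogorov's inequality on the shells $2^i\le|u|\le2^{i+1}$ gives probabilities $O(2^{-3i})$, so such near-minimizers are tight. By Donsker's theorem, $X$ converges in law on compact sets to $\frac12v_0u^2-au+\sigma\mathbb B(u)$. This process has a unique minimizer, distributed as $a/v_0+(2\sigma/v_0)^{2/3}\mathbb C$. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) and the symmetry of $\mathbb C$ give the stated limit.

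Uniqueness also shows that $u_n$ differs by $o_{\mathbb P}(1)$ from a minimizer of $X$. The process $X$ depends only on classes within $\tilde O(\ell)$ of $t$. Removing these classes changes $\sqrt{nb}\,k(t)$ by $o_{\mathbb P}(1)$. This proves joint convergence and independence. ∎

**Proof of Proposition 4.1.** In the proof of Theorem 3.1, use the $\ell_1$ norm in $V$, $D$ and (6.1). Take $\chi$ as in Corollary 3.1(i) and $z=\vartheta\operatorname{sign}(g')$. Then $D\ge0$ and $D(\beta^0)\le Cb^3$. The bounds on $\max|U_j|$, $\mathrm{TV}(U)$ and $\|U\|$ are unchanged. Since $d$ is fixed, we can apply Dudley's bound to each coordinate of $U$ instead of decomposing it. This proves (6.12).

Lemma 6.1 is unchanged, and (6.8) now holds coordinate by coordinate. Applied to each coordinate, (∗) shows that this coordinate of $\hat\beta$ is monotone on $I_0$. So (6.13) and (6.14) hold, with $\eta\preceq\ell^{2/3}$.

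Step 2, with $N$ a signed coordinate vector, then gives $|h|\preceq\ell+\eta\ell^{1/3}\preceq\ell$. For this choice of direction, the difference in (6.20) is exactly zero at the jumps of that coordinate. The switching argument therefore applies to each coordinate, with $|g_a'(t)|$ in place of $v_0$. The rescaled coordinates of $W$ converge to independent Brownian motions, which gives the joint limit. ∎

### 6.3. Proof for Section 5

**Proof of Theorem 5.1.** The assumptions give

$$d/n\asymp b^5,\qquad\delta\asymp b^4,\qquad\sqrt{L/n}=o(b^3),\qquad1/p=o(b^2),\qquad b^2\sqrt L\to0.$$

We construct an approximate solution of the optimality conditions and compare $\hat\beta$ with it.

*Step 1: the approximate solution.* Put $G_t(s)=\exp(-|\int_t^s\sqrt v|/b)$ and

$$E_-(t)=\int_0^tG_t\,dW,\qquad E_+(t)=\int_t^1G_t\,dW.$$

Define

$$k^\circ=\frac{\sqrt v}{2b}(E_++E_-),\qquad\Xi=\frac{E_+-E_-}2,\qquad h^\circ=b^2T'+k^\circ,\qquad Z^\circ=b^2T+\Xi .$$

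The kernels of $k(t)$ and $k^\circ(t)$ differ by at most $Cb^{-2}|s-t|^2e^{-c_1|s-t|/b}$. So $\mathbb E|k(t)-k^\circ(t)|^2\le Cdb/n=o(b^4)$, and it suffices to prove the first claim with $k^\circ$.

We work on the event (6.10). The layer formula gives $|E_\pm|\le Cb^3$, and $|\langle T(s),E_\pm(t)\rangle|\le C\sqrt{bL/n}$ for all $s,t$. Differentiation gives

$$(Z^\circ)'=h^\circ-W',\qquad(g+h^\circ)'=\frac v{b^2}Z^\circ+O(b^2),\qquad|h^\circ|\le Cb^2,\qquad|(h^\circ)'|\le Cb. \tag{6.21}$$

Put

$$\Theta=\frac{|Z^\circ|^2-b^4}{2b^2}=\langle T,\Xi\rangle+\frac{|\Xi|^2}{2b^2}.$$

We have $\Xi'=k^\circ-W'$. On intervals of length $b^2$, the oscillation of $\Xi$ is therefore $O(b^{7/2})$, and that of $\langle T,\Xi\rangle$ is $O(b\sqrt{L/n}+b^5)$. It follows that

$$\sup|\Theta|=o(b^3),\qquad\sup_{|s-t|\le b^2}|\Theta(s)-\Theta(t)|=o(b^4). \tag{6.22}$$

Let $h_j^\circ=h^\circ(t_j)$, $\beta^\circ=\beta^0+h^\circ$ and $e=\hat\beta-\beta^\circ$. On $Z$, $Z^\circ$, $W$, $T$ and $\Theta$, a subscript $j$ denotes evaluation at $j/p$.

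By (6.21), $p\Delta\beta_j^\circ=v(j/p)Z_j^\circ/b^2+o(b)$. By (6.22), $|Z_j^\circ|/b^2=1+o(b)$. So, uniformly in $j$, the direction $N_j^\circ$ of $\Delta\beta_j^\circ$ satisfies

$$|b^2N_j^\circ-Z_j^\circ|=o(b^3),\qquad|N_j^\circ-T_j|\le Cb,\qquad|\Delta\beta_j^\circ|\asymp1/p. \tag{6.23}$$

*Step 2: expansion of the loss.* Let $\omega$ be the square of a fixed Lipschitz function. Choose it supported in the interior of $I_0$ and equal to $1$ near $I$. Put $\omega_j=\omega(j/p)$ and $\|u\|_\omega^2=p^{-1}\sum_j\omega_j|u_j|^2$. We claim that

$$\mathcal L_\omega(\hat h)-\mathcal L_\omega(h^\circ)\ge\tfrac12\|\hat h\|_\omega^2-\tfrac12\|h^\circ\|_\omega^2-\sum_j\omega_j\langle W_j-W_{j-1},e_j\rangle-o_{\mathbb P}(b^4). \tag{6.24}$$

We need two preliminary bounds.

First, (6.7) gives $S(J)\le O_{\mathbb P}(b^2)+|\hat\beta(J)|+C|J|S(J)$, uniformly over $J\subset I_0$. It also shows that every subinterval of length $b$ contains a point where $|h|=O_{\mathbb P}(b^{3/2})$. Hence $\max|\hat h_j|=O_{\mathbb P}(b)$ on the support of $\omega$.

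Second, with probability tending to one, $\max_i|x_i|^2\le Cd$. The contribution of observation $i$ to $\langle x_i,h^\circ_{j(i)}\rangle$ is then $O(d/(nb))$. The rest of $h^\circ_{j(i)}$ is independent of $x_i$ and has norm $O(b^2)$. By (A2) and a union bound,

$$\max_i|\langle x_i,h^\circ_{j(i)}\rangle|=O_{\mathbb P}(b^2\sqrt L)=o_{\mathbb P}(1).$$

Now use the identity of Knight (1998):

$$\rho_\tau(\varepsilon-y)-\rho_\tau(\varepsilon)=-y(\tau-1_{\varepsilon<0})+\varphi_\varepsilon(y),\qquad\varphi_\varepsilon(y)=\int_0^y(1_{\varepsilon<s}-1_{\varepsilon<0})\,ds.$$

Fix $\gamma>0$. Let $\varphi^\gamma_\varepsilon$ be $\varphi_\varepsilon$ with its argument truncated to $[-\gamma,\gamma]$. Then $\varphi_\varepsilon^\gamma\le\varphi_\varepsilon$, and with probability tending to one there is equality at all the arguments given by $h^\circ$. The function $\varphi^\gamma_\varepsilon$ has Lipschitz constant $1_{|\varepsilon|\le\gamma}$, and

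$$\mathbb E\varphi_\varepsilon^\gamma(\langle x,u\rangle)=\tfrac12f_0|u|^2+O_\gamma(|u|^3).$$

The cubic terms contribute $O_{\mathbb P}(b^5)$ at both $\hat h$ and $h^\circ$.

The ratio $\omega/\chi$ is bounded and Lipschitz. So on the event $\hat h\in\mathcal S$, the sequence $\omega\hat h$ has a decomposition (6.4) with $r\asymp Ab^4$. So does $\omega h^\circ$, with $y=0$.

Apply Step 3 of the proof of Theorem 3.1 to the centred process built from $\varphi^\gamma$. Only observations with $|\varepsilon_i|\le\gamma$ enter. For large $n$, the largest number of these in a block has expectation at most $C\gamma nb$. The expected supremum is therefore at most

$$C_A\big(b/\sqrt n+\sqrt\gamma\,b^4\big)=C_A\big(o(1)+\sqrt\gamma\big)b^4.$$

Letting $n\to\infty$, then $\gamma\to0$, then $A\to\infty$ proves (6.24).

*Step 3: comparison.* The vector $Z_j-Z_{j-1}$ is a subgradient at $\hat\beta_j$ of the normalized loss of class $j$. So the left side of (6.24) is at most $\sum_j\omega_j\langle Z_j-Z_{j-1},e_j\rangle$.

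By (6.21), $h_j^\circ/p-(W_j-W_{j-1})=Z_j^\circ-Z^\circ_{j-1}+O(b/p^2)$. Summation by parts then gives

$$\tfrac12\|e\|_\omega^2+\sum_j\omega_j\langle Z_j-Z_j^\circ,\Delta e_j\rangle\le\sum_j|\Delta\omega_j|\,|Z_j-Z_j^\circ|\,|e_{j+1}|+o_{\mathbb P}(b^4). \tag{6.25}$$

For any unit vector $N$,

$$b^2-\langle Z^\circ,N\rangle=\frac{|b^2N-Z^\circ|^2}{2b^2}-\Theta,\qquad b^2-\langle Z,N\rangle\ge\frac{|b^2N-Z|^2}{2b^2}.$$

The first relation and (6.8) give $\langle Z_j-Z_j^\circ,\Delta\hat\beta_j\rangle\ge-\Theta_j|\Delta\hat\beta_j|$. Next apply both relations with $N=N_j^\circ$ and use (6.23). Together these yield

$$\langle Z_j-Z_j^\circ,\Delta e_j\rangle\ge\frac{c_1|Z_j-Z_j^\circ|^2}{pb^2}-\Theta_j\big(|\Delta\hat\beta_j|-|\Delta\beta_j^\circ|\big)-\frac{o(b^4)}p .$$

We have $|\Delta\omega_j|\le C(\sqrt{\omega_j}+1/p)/p$, and the mean square of $e$ over $I_0$ is $O_{\mathbb P}(b^4)$. By Young's inequality, the quadratic term above absorbs the sum on the right of (6.25), up to $o_{\mathbb P}(b^4)$. Therefore

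$$\tfrac12\|e\|_\omega^2\le\sum_j\omega_j\Theta_j\big(|\Delta\hat\beta_j|-|\Delta\beta_j^\circ|\big)+o_{\mathbb P}(b^4).$$

In this sum, replace each $|\Delta\beta_j|$ by $\langle T_j,\Delta\beta_j\rangle$. By (6.7), (6.22) and (6.23), the change is $o_{\mathbb P}(b^5)$. What remains is $\sum_j\langle\omega_j\Theta_jT_j,\Delta e_j\rangle$.

Replace $\omega\Theta T$ by its linear interpolation on a grid of mesh $b^2$. By (6.22), this costs $o_{\mathbb P}(b^4)$, because $e$ has variation $O_{\mathbb P}(1)$ on $I_0$. The interpolation has slope $o(b^2)$, so summation by parts bounds the new sum by $o(b^2)\,O_{\mathbb P}(b^2)$.

Hence $\|e\|^2_\omega=o_{\mathbb P}(b^4)$. Since $1/p=o(b^2)$, this proves the first claim.

*Step 4: the constant.* By (6.19), uniformly on $I$,

$$\mathbb E|k(t)|^2\sim\frac{\sigma^2d\sqrt{v(t)}}{4nb},$$

$$\operatorname{Var}|k(t)|^2\le Cd^2\sum_i\kappa_i^4+Cd\Big(\sum_i\kappa_i^2\Big)^2=o(b^8).$$

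The cross term $b^2\langle T'(t),k(t)\rangle$ has mean zero and variance $O(b^4/(nb))=o(b^8)$. Integrating over $I$ gives the second claim. ∎

## References

Bleakley, K. and Vert, J.-P. (2011). The group fused Lasso for multiple change-point detection. arXiv:1106.4199.

Ciuperca, G. (2016). Adaptive fused LASSO in grouped quantile regression. arXiv:1607.05536.

Ciuperca, G. and Maciak, M. (2020). Change-point detection in a linear model by adaptive fused quantile method. *Scand. J. Statist.* 47.

Ciuperca, G., Maciak, M. and Wahl, F. (2019). Detection of similar successive groups in a model with diverging number of variable groups. arXiv:1905.08308.

Groeneboom, P. (1985). Estimating a monotone density. *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II.

Kim, M.-O. (2007). Quantile regression with varying coefficients. *Ann. Statist.* 35.

Kirov, S. and Slepčev, D. (2017). Multiple penalized principal curves: analysis and computation. *J. Math. Imaging Vision* 59.

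Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Madrid Padilla, O. H. and Chatterjee, S. (2022). Risk bounds for quantile trend filtering. *Biometrika* 109.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. *J. R. Statist. Soc. B* 67.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

*Limit distribution theory for univariate total variation denoising.* arXiv:2612.47023.

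*A universal logistic limit and confidence intervals from total variation denoising.* arXiv:2612.50448.
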